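\documentclass[10pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[How many seats can a voter bloc change?]{How many seats can a voter bloc change in a proportional ranked-choice election?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graham-Squire, Jones, and McCune showed that removing bullet votes for one candidate can replace the entire winning committee under single transferable vote and other multiwinner methods. We ask whether proportionality forces this, and more generally how many seats can be changed by a bloc of ballots which together rank only $r$ candidates. For strict, possibly truncated ballots, we construct a polynomial-time, committee monotone method that satisfies proportionality for solid coalitions at the Droop quota and independence of losing voter blocs, and under which such a bloc changes at most $r$ seats, whatever its size. Removing bullet votes can unseat only the candidates they name. The bound $r$ is the best possible, and so is the quota: with $k\ge2$ seats, if a method honors a fixed smaller multiple of the Droop quota whenever this is possible, then two bullet votes can replace its entire committee. Finally, for $r\ge4$ and $k\ge 20r$, every Droop proportional method sometimes unseats $\Omega(r)$ winners whom the removed bloc does not rank.
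\end{abstract}

\maketitle

\section{Introduction}

This article studies how much of an election's outcome can depend on voters who rank only a few candidates. Suppose that ten seats are filled by a proportional method, and a recount discards a box of ballots, each of which names candidate $A$ and nobody else. Nobody would be surprised if $A$ lost a seat. It would be much harder to explain why the other nine winners should lose theirs. Yet Graham-Squire, Jones, and McCune \cite[Proposition 3.3]{GJM} show that this can happen, for any number of seats, under Scottish and Meek single transferable vote (STV), the expanding approvals rule, and the Chamberlin--Courant rule. They also find Scottish elections in which removing such \emph{bullet votes} unseats a candidate whom the removed ballots do not mention.

Is this worst case the price of proportionality? More generally, if a bloc of any size ranks only $r$ candidates in total, how many seats must a proportional method allow it to change? As in \cite{GJM}, proportionality means Dummett's proportionality for solid coalitions (PSC) \cite{D84}. A large bloc is entitled to seat all of its $r$ candidates, as long as there are that many seats, so the answer is at least $r$. But a large bloc also moves the quota, and with it the entitlements of all other coalitions, so it is not clear that any bound independent of the committee size $k$ exists.

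Previous work on voter blocs asks whether a criterion holds or fails. The criteria introduced in \cite{GJM} are independence of losing voter blocs (ILVB) and two forms of independence of winning voter blocs (IWVB and IWVB$^*$), and it is conjectured there that PSC is compatible with neither ILVB nor IWVB. The closest work to ours is that of Aziz, Lederer, Peters, Peters, and Ritossa \cite{ALPPR}, who refute the ILVB half of the conjecture. Their Solid Coalition Refinement (SCR) rule, recently extended in \cite{KPS}, satisfies PSC, ILVB, and committee monotonicity, and runs in polynomial time on strict ballots. We will see, however, that its worst case is as bad as that of STV. A separate literature studies the effect of small perturbations, such as one swap on one ballot \cite{BFKNST} or small changes to the input of a randomized approval method \cite{KSS}, and \cite{Reconf} connects the PSC committees of a fixed election by single replacements. In our question the number of ballots involved is unlimited. We know of no PSC method for which a bound independent of $k$ has been shown, even for $r=1$.

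We show that the answer is exactly $r$. We introduce the \emph{chain rule}, which on strict, possibly truncated ballots has the four properties of SCR just listed. Under this rule a bloc which ranks $r$ candidates changes at most $r$ seats, and removing bullet votes can unseat only the candidates they name (Theorems \ref{thm:blocs} and \ref{thm:psc}). In particular, the rule satisfies all three criteria of \cite{GJM} when $k=2$, so the IWVB half of the conjecture is false for two seats.

Two lower bounds show where such guarantees end. First, they stop abruptly at the Droop quota. Bardal, Brill, McCune, and Peters \cite{BBMP} observe that PSC demands little in real elections, and they suggest lowering the quota as far as each election allows. We prove that for $k\ge2$, any fixed proportional reduction of the Droop quota, honored whenever possible, lets two bullet votes replace all $k$ winners (Theorem \ref{thm:quota}). Second, the protection that bullet votes give to unranked winners cannot extend to all blocs. For $r\ge 4$ and $k\ge20r$, every Droop proportional method sometimes unseats $\Omega(r)$ unranked winners when a bloc ranking at most $r$ candidates is removed (Theorem \ref{thm:bystanders}). The chain rule matches this up to a constant factor.

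The chain rule goes through solid coalitions in decreasing order of strength, as do Woodall's descending solid coalitions method \cite{W97} and the algorithm of \cite{BBMP}. The new ingredient is that a winner may be credited to several coalitions only if their candidate sets are nested. This turns the election into a network flow problem. Our proportionality proof is in the spirit of the chain-covering theorems of Dilworth \cite{Di50} and Gallai and Milgram \cite{GM60}. Our exchange argument adapts a standard technique from the study of substitutes in network flows \cite{GP81,GV85}, and the resulting property of bullet votes is an analogue of gross substitutability \cite{KC82}.

Section \ref{prelim} gives the definitions and two examples, and Section \ref{worst} contains the worst-case analyses of SCR and the chain rule. Section \ref{proportionality} proves that the chain rule is proportional and then establishes the lower bounds. We close with some questions in Section \ref{conclusion}.

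\section{Preliminaries}\label{prelim}

Let $\mathcal C$ be a set of $m$ candidates. A \emph{ballot} is a strict ranking of a nonempty subset of $\mathcal C$, and unranked candidates are regarded as tied for last. A \emph{profile} $P$ is a multiset of $V$ ballots, and an \emph{election} is a pair $(P,k)$ with $1\le k\le m$. A voting method assigns to each election one committee $W(P,k)$ of size $k$. The method is \emph{committee monotone} if $W(P,k)\subset W(P,k+1)$ whenever $k<m$.

A \emph{bloc} is any multiset of ballots, and it \emph{ranks} every candidate who appears on at least one of them. When $P$ is modified to $P'$, the number of seats that \emph{change} is $|W(P,k)\setminus W(P',k)|$.

\subsection{Proportionality and Voter Bloc Criteria}

A ballot \emph{supports} a nonempty set $S\subseteq\mathcal C$ if its first $|S|$ places are filled by the members of $S$, in any order. Let $n_P(S)$, or simply $n(S)$, be the number of ballots that support $S$.

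\begin{definition}
Let $q>0$. A committee $W$ satisfies \textbf{$q$-PSC} if $|W\cap S|\ge j$ whenever $j\le|S|$ and $n(S)\ge jq$. A voting method is \textbf{Droop proportional} if its committee always satisfies $q$-PSC for every $q>V/(k+1)$.
\end{definition}

Equivalently, $S$ receives at least $j\le |S|$ seats whenever $n(S)>jV/(k+1)$. This covers every quota considered in the discussion of PSC in \cite{GJM}.

\begin{definition}[\cite{GJM}]
A method satisfies \textbf{ILVB} if removing a bloc which ranks only losers never changes the committee. Now consider removing a bloc which ranks only members of a set $R$ of fewer than $k$ winners. The method satisfies \textbf{IWVB} if all winners outside $R$ always keep their seats. It satisfies \textbf{IWVB$^*$} if the committee is unchanged whenever all members of $R$ keep their seats.
\end{definition}

\subsection{Multiwinner Voting Methods}

We analyze two methods.

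\medskip
\textbf{Solid Coalition Refinement (SCR)} \cite{ALPPR}. We use the version for truncated ballots, in which a ballot supports only sets of candidates that it ranks. Seats are filled one at a time. If $U$ is the set of candidates elected so far, the \emph{value} of a set $S$ is $n(S)/(|U\cap S|+1)$. Start with $X=\mathcal C$. While $X$ contains more than one unelected candidate, replace $X$ by a proper subset of highest value among those containing an unelected candidate. The unelected candidate left in $X$ takes the seat.

\medskip
\textbf{The Chain Rule.} A \emph{claim} is a pair $(S,j)$ with $1\le j\le|S|$, where either $n(S)>0$ or $S$ is a singleton. It stands for the request of $S$ for a $j$th seat, and its \emph{strength} is $n(S)/j$. Stronger claims have higher priority. Ties are broken by an order on the subsets of $\mathcal C$ that is fixed in advance, such as the lexicographic order. Two claims on the same set never tie.

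A \emph{chain} of a candidate $c$ is a sequence of nested sets $\{c\}=S_1\subsetneq S_2\subsetneq\dots\subsetneq S_\ell$ with $\ell\ge1$. A \emph{plan} of size $k$ consists of a committee of size $k$ and one chain for each of its members. The plan \emph{meets} the claim $(S,j)$ if at least $j$ of its chains contain $S$. In that case the committee has at least $j$ members in $S$.

Go through the claims in order of priority, and accept a claim if some plan of size $k$ meets it together with all claims accepted so far. A plan of size $k$ which meets all accepted claims is \emph{optimal}, and the chain rule elects its committee. In other words, of two plans we prefer the one that meets the highest-priority claim on which they differ. All optimal plans meet the same claims, and a plan meets $(\{c\},1)$ exactly when it elects $c$. Hence \emph{all optimal plans have the same committee}.

\begin{example}\label{ex:first}
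Let $k=2$ and consider the profile in Table \ref{tab:first}. The strongest claims are the first claims of the following sets, in this order:
\[
\{A\}:25,\quad \{A,B\}:23,\quad \{B,C\}:22,\quad \{C,D\}:21,\quad \{D\}:18,\quad \{C\}:17,\quad \{B\}:16 .
\]
The chain rule accepts the first two, which $A$ can meet with one chain, and commits the other chain to $\{B,C\}$. It then rejects $\{C,D\}$ and $\{D\}$ and accepts $\{C\}$. The winners are $A$ and $C$. SCR elects the same committee.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c|c}
10&15&8&8&14&3&18\\ \hline\hline
$A$&$A$&$B$&$B$&$C$&$C$&$D$\\ \hline
&$B$&$A$&$C$&$B$&$D$&$C$
\end{tabular}
\caption{Removing the ten bullet votes changes both seats under SCR, but only the seat of $A$ under the chain rule.}\label{tab:first}
\end{table}

Now remove the ten bullet votes, so that the strength of $\{A\}$ drops to $15$. SCR gives the first seat to $B$. It then counts $B$ as representing both $\{A,B\}$ and $\{B,C\}$, and gives the second seat to $D$. Thus $C$ is unseated by the removal of ballots for $A$. The chain rule cannot credit $B$ to both pairs, since they are not nested, and it elects $B$ and $C$.
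\end{example}

\begin{example}\label{ex:second}
The chain rule does not satisfy IWVB or IWVB$^*$ in general. Let $k=3$, and take $7$ ballots $A>B$, $6$ ballots $A>C$, $5$ ballots $B>D$, $4$ bullet votes for $E$, and one bullet vote for $C$. The five strongest claims can all be met, and they commit one chain to each of $\{A,B\}$, $\{A,C\}$, and $\{B,D\}$. The winners are $A$, $B$, and $C$. If the ballots $A>B$ are removed, the winners are $A$, $B$, and $E$.
\end{example}

\section{Worst Case Analyses}\label{worst}

We first show that the behavior of SCR in Example \ref{ex:first} occurs for any number of seats. We then bound the effect of an arbitrary bloc under the chain rule.

\begin{prop}\label{prop:scr}
(SCR) For every $k\ge2$ there is an election in which removing bullet votes for one candidate changes all $k$ seats under SCR.
\end{prop}

\begin{proof}
Let the candidates be $C_0,\dots,C_{2k-1}$ and put $M=4k$. For $1\le i\le 2k-1$, take $(M+1)(2k-i)$ ballots $C_{i-1}>C_i$, $Mi$ ballots $C_i>C_{i-1}$, and $2i$ bullet votes for $C_i$. The only supported sets are the singletons and the pairs $E_i=\{C_{i-1},C_i\}$, and
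\[
n(E_i)=2kM+2k-i>2kM,\qquad n(\{C_i\})=(M+1)(2k-1)+i\le 2kM-2 .
\]
A pair which contains a winner has value less than $2kM$. So SCR repeatedly selects the pair of least index which contains no winner, and elects its member of larger index. The committee is $\{C_1,C_3,\dots,C_{2k-1}\}$.

With $2kM$ additional bullet votes for $C_0$, the first seat goes to $C_0$. The pairs selected afterwards are $E_2,E_4,\dots,E_{2k-2}$, and the committee is $\{C_0,C_2,\dots,C_{2k-2}\}$.
\end{proof}

\subsection{Plans as Flows}

Build a network with a source $s$, a sink $t$, and an arc $e_S$ from $S^-$ to $S^+$ for each nonempty $S\subseteq\mathcal C$. When $S$ is a singleton, $S^-$ is the source and $e_S$ has capacity $1$. Add an arc $S^+\to T^-$ whenever $S\subsetneq T$, and an arc $S^+\to t$ for every $S$. All other capacities are infinite.

Chains correspond to directed $s$--$t$ paths, so a plan of size $k$ gives an integer flow $x$ of value $k$. Conversely, the network is acyclic, so every such flow splits into $k$ chains of distinct candidates. Write $x_S$ for the flow on $e_S$. The plan meets $(S,j)$ exactly when $x_S\ge j$, and it elects $c$ exactly when $x_{\{c\}}=1$. We therefore identify plans with integer flows.

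To compare two profiles $P$ and $P'$, we put their claims on a common scale. List the distinct pairs (strength, set) which come from claims of either profile, from lowest priority to highest, and give the $i$th pair weight $2^i$. Let $w_P(S,j)$ be the weight of the pair $(n_P(S)/j,S)$ if $(S,j)$ is a claim of $P$, and $0$ otherwise. Define $w_{P'}$ in the same way. The following facts, and their counterparts with $P$ and $P'$ interchanged, are immediate.
\begin{enumerate}
\item[(W1)] $w_P(S,j)$ is nonincreasing in $j$.
\item[(W2)] If $n_P(S)\ge n_{P'}(S)$, then $w_P(S,j)\ge w_{P'}(S,j)$ for all $j$.
\item[(W3)] The optimal plans of a given size for $P$ are those which maximize
\[
F_P(x)=\sum_S\sum_{j=1}^{x_S}w_P(S,j).
\]
\end{enumerate}

From now on, paths and cycles may traverse arcs in either direction. We identify a path or cycle with the vector which is $+1$ on its forward arcs and $-1$ on its backward arcs. It \emph{follows} a vector $d$ if $d>0$ on its forward arcs and $d<0$ on its backward arcs. The next lemma is the flow decomposition theorem \cite[Section 3.5]{AMO}, applied after reversing the arcs on which $d$ is negative.

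\begin{lem}\label{lem:decomp}
Let $d$ be a real vector on the arcs which conserves flow at every node other than $s$ and $t$, and which has net outflow $\delta\ge0$ at $s$.
\begin{enumerate}
\item[(a)] If $\delta>0$, then some simple $s$--$t$ path follows $d$.
\item[(b)] If $d$ is integral, then it is a sum of $\delta$ simple $s$--$t$ paths and some simple cycles, all of which follow $d$. In particular, exactly $|d(e)|$ of the summands use the arc $e$.
\end{enumerate}
\end{lem}

Let $x$ and $x'$ be optimal plans for $(P,k)$ and $(P',k')$, where $k\le k'$, and let $W$ and $W'$ be their committees. Decompose $x'-x$ as in Lemma \ref{lem:decomp}(b), and call each cycle through $s$ an \emph{exchange}. An exchange leaves $s$ forward along $e_{\{b\}}$ for some $b\in W'\setminus W$, and it returns backward along $e_{\{a\}}$ for some $a\in W\setminus W'$. We say that it \emph{seats} $b$ and \emph{unseats} $a$. A simple $s$--$t$ path never returns to $s$, so each member of $W\setminus W'$ is unseated by exactly one exchange. If $k=k'$, then there are no paths, and each member of $W'\setminus W$ is also seated by exactly one exchange.

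\begin{lem}\label{lem:exchange}
Every exchange either uses forward an arc $e_S$ with $n_{P'}(S)>n_P(S)$, or uses backward an arc $e_S$ with $n_{P'}(S)<n_P(S)$.
\end{lem}

\begin{proof}
Suppose an exchange $z$ does neither. On every arc, $x+z$ and $x'-z$ lie between $x$ and $x'$, so they are plans of sizes $k$ and $k'$. Let $\mathcal F$ and $\mathcal B$ be the families of sets $S$ for which $z$ uses $e_S$ forward and backward, respectively.

If $S\in\mathcal F$, then $x_S+1\le x'_S$ and $n_P(S)\ge n_{P'}(S)$. By (W1) and (W2),
\[
w_P(S,x_S+1)\ge w_P(S,x'_S)\ge w_{P'}(S,x'_S).
\]
If $S\in\mathcal B$, then $x_S\ge x'_S+1$ and $n_P(S)\le n_{P'}(S)$, so
\[
w_P(S,x_S)\le w_P(S,x'_S+1)\le w_{P'}(S,x'_S+1).
\]
Therefore
\begin{align*}
F_P(x+z)-F_P(x)&=\sum_{S\in\mathcal F}w_P(S,x_S+1)-\sum_{S\in\mathcal B}w_P(S,x_S)\\
&\ge\sum_{S\in\mathcal F}w_{P'}(S,x'_S)-\sum_{S\in\mathcal B}w_{P'}(S,x'_S+1)\\
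&=F_{P'}(x')-F_{P'}(x'-z)\ \ge\ 0 .
\end{align*}
So $x+z$ is also optimal for $(P,k)$. Its committee differs from $W$, which is a contradiction.
\end{proof}

\subsection{The Effect of a Bloc}

\begin{thm}\label{thm:blocs}
(Chain rule) Let $R\subseteq\mathcal C$, and let $W=W(P,k)$ and $W'=W(P',k)$ under the chain rule.
\begin{enumerate}
\item[(i)] Suppose $P'$ is obtained from $P$ by adding and removing any number of ballots which rank only candidates in $R$. Then
\[
|W'\setminus(W\cup R)|\le|W\cap R|,
\]
and at most $|R|$ seats change.
\item[(ii)] Suppose $P'$ is obtained from $P$ by removing bullet votes for candidates in $R$. Then $W\setminus W'\subseteq R$.
\item[(iii)] The chain rule satisfies ILVB.
\end{enumerate}
\end{thm}

\begin{proof}
Take optimal plans $x$ and $x'$ for the two elections, and decompose $x'-x$ as above.

(i) Here $n_P(S)=n_{P'}(S)$ unless $S\subseteq R$. Let $\mathcal N$ be the set of nodes $S^-$ and $S^+$ with $S\subseteq R$, excluding the source. By Lemma \ref{lem:exchange}, every exchange visits $\mathcal N$. The only arcs directed into $\mathcal N$ from outside are the arcs $e_{\{c\}}$ with $c\in R$, because a subset of a subset of $R$ is again a subset of $R$. By conservation, the total flow of $x$ on the arcs directed out of $\mathcal N$ is $|W\cap R|$.

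Consider an exchange which seats a candidate $b\notin R$. It goes from $s$ to $\{b\}^+\notin\mathcal N$, and it enters $\mathcal N$ before it returns to $s$. It must therefore traverse backward some arc $e$ directed out of $\mathcal N$. At most $x(e)$ exchanges traverse $e$ backward. So there are at most $|W\cap R|$ such exchanges, which is the displayed inequality. The remaining new winners lie in $R\setminus W$, and hence
\[
|W\setminus W'|=|W'\setminus W|\le|W\cap R|+|R\setminus W|=|R|.
\]

(ii) No set gains support, and the only sets that lose support are singletons $\{a\}$ with $a\in R$. By Lemma \ref{lem:exchange}, every exchange uses such an arc $e_{\{a\}}$ backward, and so it unseats a member of $R$.

(iii) Let $P'$ be obtained by removing a bloc which ranks only losers. No set gains support. A set $S$ that loses support contains no member of $W$, so $x_S=0$ and no exchange can use $e_S$ backward. By Lemma \ref{lem:exchange} there are no exchanges, and $W=W'$.
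\end{proof}

The next corollary rules out, for the chain rule, every effect of bullet votes for one candidate on another candidate's seat, other than the obvious one.

\begin{cor}\label{cor:bullet}
Fix all ballots except the bullet votes for $A$. As the number of these votes grows, the committee of the chain rule changes at most once, and in that change $A$ replaces a single winner. In particular, for $k=2$ the chain rule satisfies ILVB, IWVB, and IWVB$^*$.
\end{cor}

\begin{proof}
Let $W_i$ be the committee when there are $i$ bullet votes for $A$. For $i<j$, Theorem \ref{thm:blocs}(ii) gives $W_j\subseteq W_i\cup\{A\}$. So the committee changes only when $A$ enters it, and it cannot change afterwards. When $k=2$, IWVB and IWVB$^*$ concern only blocs of bullet votes for one winner.
\end{proof}

The bound in Theorem \ref{thm:blocs}(i) cannot be improved by any Droop proportional method.

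\begin{prop}\label{prop:tight}
Under a Droop proportional method, let $R$ be any set of $r\le k$ losers in an election $(P,k)$. Then adding $kV+1$ ballots which rank exactly the candidates in $R$ changes at least $r$ seats.
\end{prop}

\begin{proof}
With $T=kV+1$ we have $r(V+T)\le kV+kT<(k+1)T$. So in the new election $n(R)>r(V+T)/(k+1)$, and all members of $R$ win.
\end{proof}

\section{Proportionality and Voter Blocs}\label{proportionality}

\subsection{The Chain Rule Is Proportional}

The chain rule never computes a quota, and it gives a winner less credit than PSC does. It is proportional nevertheless, because the sets supported by any one ballot are nested. This lets us compare a plan with a flow formed by the voters.

\begin{thm}\label{thm:psc}
The chain rule is Droop proportional and committee monotone, and it can be computed in polynomial time.
\end{thm}

\begin{proof}
\emph{Proportionality.} Fix $q>V/(k+1)$, and call a claim \emph{large} if its strength is at least $q$. Let $x$ be an optimal plan, and suppose its committee $W$ violates $q$-PSC. Then there are $S$ and $j\le|S|$ with $n(S)\ge jq$ and $|W\cap S|<j$. Since $x_S\le|W\cap S|$, the pair $(S,x_S+1)$ is a large claim which $x$ does not meet. Choose $c\in S\setminus W$, and add to $x$ a chain of $c$ which contains $S$. The result is a plan $u$ of size $k+1$. It meets $(S,x_S+1)$ and every claim that $x$ meets.

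We now drop one winner from $u$ without losing any large claim. For each ballot, send $1/q$ units of flow along the chain of sets which the ballot supports, ignoring capacities. This gives a flow $y\ge0$ of value $V/q<k+1$, with $y_T=n(T)/q$ for every $T$. By Lemma \ref{lem:decomp}(a), some simple $s$--$t$ path $z$ follows $u-y$.

On each forward arc of $z$ we have $u>y\ge0$, so $u-z$ is nonnegative. The arcs of finite capacity all leave $s$, and $z$ uses none of them backward. Hence $u-z$ is a plan of size $k$. Let $(T,i)$ be a large claim met by $u$. If $z$ does not use $e_T$ forward, then $(u-z)_T\ge u_T\ge i$. If it does, then $u_T>y_T\ge i$, and $(u-z)_T=u_T-1\ge i$ by integrality.

Thus $u-z$ meets every large claim that $x$ meets, and at least one more. Large claims have priority over all others, so this contradicts the optimality of $x$.

\emph{Committee monotonicity.} Apply Lemma \ref{lem:exchange} with $P'=P$ and $k'=k+1$. There can be no exchange, so no member of $W(P,k)$ is unseated.

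\emph{Running time.} Sets which have no claim can be deleted from every chain, and hence from the network. At most $m+Vm$ sets remain, each with at most $m$ claims, so the weights have polynomially many bits. Replace $e_S$ by $|S|$ parallel arcs of capacity $1$ and costs $-w_P(S,1),\dots,-w_P(S,|S|)$. By (W1) and (W3), an integral minimum-cost flow of value $k$ gives an optimal plan. The network is acyclic, and such a flow is found by $k$ shortest-path augmentations \cite[Chapter 9]{AMO}.
\end{proof}

\subsection{Quotas Below the Droop Quota}

For $q<V/(k+1)$ there may be no committee satisfying $q$-PSC, but one can ask a method to choose such a committee whenever there is one. This holds, for instance, for any method which minimizes the PSC value of \cite{BBMP}. The next result shows that even the mildest such request brings back the worst case.

\begin{thm}\label{thm:quota}
Let $k\ge2$ and $0<\alpha<1$, and give a profile of $V$ ballots the quota $\alpha V/(k+1)$. There are profiles $P$ and $P'$, differing only by two bullet votes for one candidate, such that each has exactly one committee of size $k$ satisfying PSC for its quota, and these two committees are disjoint.
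\end{thm}

\begin{proof}
Choose an even integer $Q\ge2k+6$ with $\alpha Q<Q-1$. Take candidates $A_1,\dots,A_k$ and $B_1,\dots,B_k$, put $T_h=\{A_h,B_h\}$, and let $L$ be the list
\[
B_1,\ A_2,\ B_2,\ A_3,\ B_3,\ \dots,\ A_k,\ B_k .
\]
Form $k+1$ groups of $Q$ voters each, as in Table \ref{tab:quota}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c||c|c||c|c||c|c}
\multicolumn{2}{c||}{Group $0$}&\multicolumn{2}{c||}{Group $1$}&\multicolumn{2}{c||}{Group $h$, $1<h<k$}&\multicolumn{2}{c}{Group $k$}\\
$Q/2$&$Q/2$&$Q-2$&$2$&$Q-1$&$1$&$Q-1$&$1$\\ \hline\hline
$B_1$&$A_2$&$A_1$&$B_1$&$B_h$&$A_h$&$B_k$&$A_k$\\ \hline
$A_2$&$B_1$&$B_1$&$A_1$&$A_h$&$B_h$&$A_k$&$B_k$\\ \hline
$*$&$*$&&&$A_{h+1}$&$A_{h+1}$&&\\ \hline
&&&&$*$&$*$&&
\end{tabular}
\caption{The groups used in Theorem \ref{thm:quota}. A star means that the ballot continues with the remaining candidates of $L$, in the order of $L$.}\label{tab:quota}
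\end{table}

The quota is now $\alpha Q$. Add filler ballots one at a time, each a bullet vote for a new candidate, for as long as the quota stays below $Q-1$. Call the result $P$, and let $P'$ be $P$ with two bullet votes for $A_1$ added. Each ballot raises the quota by $\alpha/(k+1)<1/3$, so the two quotas satisfy
\[
Q-2<q<Q-1<q'<Q .
\]
In $P$, the candidates with a quota of first-place votes are exactly $B_2,\dots,B_k$. In $P'$, the only such candidate is $A_1$. We show that the required committees are $\mathcal B=\{B_1,\dots,B_k\}$ for $P$ and $\mathcal A=\{A_1,\dots,A_k\}$ for $P'$.

\emph{These committees satisfy PSC.} We have just checked the singletons. Let $|S|\ge2$, and suppose that the supporters of $S$ come from $g$ of the groups. Then $n(S)\le gQ<(g+1)(Q-2)$, since $g\le k+1$. So it suffices to show that $\mathcal A$ and $\mathcal B$ each have at least $g$ members in $S$.

If no voter of group $0$ supports $S$, then each of the $g$ groups has its own pair $T_h$ inside $S$, and we are done. Otherwise, $S$ is an initial segment of $L$. Let $h\ge 2$ be the largest index with $A_h\in S$. Then $S$ contains $A_2,\dots,A_h$ and $B_1,\dots,B_{h-1}$, which are $h-1$ members of each committee. No voter of group $1$ supports $S$, because $A_1\notin S$. Suppose a voter of group $i\ge2$ supports $S$. Since $B_1\in S$, we have $S\ne T_i$, so this ballot has a third entry $A_{i+1}$ which lies in $S$. Hence $i\le h-1$, and $g\le 1+(h-2)=h-1$.

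\emph{No other committee does.} The $k$ disjoint pairs $T_h$ each have $Q$ supporters, so a PSC committee consists of exactly one member of each pair. For $2\le h\le k$, let
\[
S_h=\{B_1\}\cup T_2\cup\dots\cup T_{h-1}\cup\{A_h\}.
\]
This set is supported by all of group $0$ and all of groups $2,\dots,h-1$, so it must receive $h-1$ seats. The pairs inside it supply only $h-2$. Therefore the committee contains $B_1$ or $A_h$, for each $h\ge 2$.

In $P$, the committee contains $B_2,\dots,B_k$. It thus omits $A_2$ and contains $B_1$. In $P'$, it contains $A_1$. It thus omits $B_1$ and contains $A_2,\dots,A_k$.
\end{proof}

\subsection{Winners Whom the Bloc Does Not Rank}

The principle behind the criteria of \cite{GJM} is that removing ballots should harm only candidates who appear on them. Under the chain rule this is true of bullet votes, and removing a bloc which ranks $r$ candidates unseats at most $r$ other winners. We now show that linear growth in $r$ is unavoidable in large committees. We have not tried to optimize the constants.

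\begin{thm}\label{thm:bystanders}
Let $r$ be a positive multiple of $4$, and let $k\ge20r$. For every Droop proportional method, there are an election with $k$ seats and a bloc ranking at most $r$ candidates whose removal unseats at least $r/196$ winners whom the bloc does not rank.
\end{thm}

\begin{proof}
Let $N=r/4$. The candidates are $Z_1,\dots,Z_k$ and $N$ disjoint quadruples $\{A_i,B_i,C_i,D_i\}$. Every profile we use consists of $4k-16N$ ballots $Z_1>\dots>Z_k$, together with at most $16$ ballots on each quadruple. Since $k\ge 16r+15$, these profiles satisfy $15/4\le V/(k+1)<4$. This has two consequences.
\begin{enumerate}
\item[(a)] A set supported by at least $4$ ballots contains a winner.
\item[(b)] If the quadruples carry $v$ ballots in total, then they hold at most $4v/15$ seats.
\end{enumerate}
For (b), PSC gives the candidates $Z_j$ at least $(k+1)(V-v)/V-1$ seats, which leaves at most $(k+1)v/V$.

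Let $\Delta$ be the largest number of unranked winners who are unseated when a bloc of ballots on the quadruples is removed from such a profile. Each of these blocs ranks at most $r$ candidates, so it suffices to prove that $N\le49\Delta$. Let $P_0$ be the profile in which every quadruple carries the twelve ballots of Table \ref{tab:path}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
3&1&2&2&1&3\\ \hline\hline
$A_i$&$B_i$&$B_i$&$C_i$&$C_i$&$D_i$\\ \hline
$B_i$&$A_i$&$C_i$&$B_i$&$D_i$&$C_i$
\end{tabular}
\caption{The ballots on the $i$th quadruple in the profile $P_0$.}\label{tab:path}
\end{table}

\emph{Step 1.} Let $P_1$ be $P_0$ with three bullet votes for each $B_i$ and one for each $D_i$. Let $I$ be the set of indices for which $A_i$ wins in $P_1$, and $J$ the set for which $C_i$ wins.

Remove all ballots on the quadruples except the following seven for each $i\in I$: the four which rank $A_i$, and the three bullet votes for $B_i$. The removed bloc ranks no $A_i$ with $i\in I$, so at least $|I|-\Delta$ of these candidates still win. By (a), $B_i$ wins for each $i\in I$. Now (b) gives $2|I|-\Delta\le 28|I|/15$, that is, $|I|\le 15\Delta/2$.

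Starting again from $P_1$, keep instead the following eleven ballots for each $i\in J$: the eight which rank $C_i$, two bullet votes for $B_i$, and the bullet vote for $D_i$. At least $|J|-\Delta$ of the candidates $C_i$ with $i\in J$ still win. By (a), both $B_i$ and $D_i$ win for each $i\in J$. Hence $3|J|-\Delta\le44|J|/15$, that is, $|J|\le15\Delta$.

It follows that the quadruples hold at most $2N+|I|+|J|\le 2N+45\Delta/2$ seats in $P_1$.

\emph{Step 2.} Let $P_2$ be $P_1$ with the bullet votes for the candidates $B_i$ removed. This removal unseats at most $\Delta$ of the $Z_j$, so the quadruples hold at most $2N+47\Delta/2$ seats in $P_2$. By (a), each quadruple seats $D_i$ and at least one of $A_i$ and $B_i$. So at most $47\Delta/2$ of the $C_i$ win in $P_2$.

\emph{Step 3.} Let $P_3$ be $P_0$ with one bullet vote for each $A_i$ and one for each $D_i$. Removing the bullet votes for the $A_i$ gives $P_2$, so at most $49\Delta/2$ of the $C_i$ win in $P_3$. The profiles $P_0$ and $P_3$ are unchanged when we interchange $A_i$ with $D_i$ and $B_i$ with $C_i$ for all $i$. Repeating the argument with these roles interchanged shows that at most $49\Delta/2$ of the $B_i$ win in $P_3$. By (a), every pair $\{B_i,C_i\}$ contains a winner. Hence $N\le49\Delta$.
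\end{proof}

For other values of $r\ge4$, the theorem can be applied to the largest multiple of $4$ not exceeding $r$.

\section{Conclusion}\label{conclusion}

The worst cases found in \cite{GJM} are not forced by PSC. With the Droop quota, the influence of a bloc can be limited to one seat for each candidate it ranks, without giving up ILVB, committee monotonicity, or efficient computation. With any smaller quota that is honored whenever possible, two bullet votes can decide every seat.

Several questions remain. Our results do not decide whether PSC is compatible with the full IWVB criterion for $k\ge3$: the chain rule fails it (Example \ref{ex:second}), and the blocs in Theorem \ref{thm:bystanders} may rank losers as well as winners. Next, Theorem \ref{thm:blocs} bounds the number of changed seats by the number of candidates a bloc ranks. Can the effect of removing a bloc be bounded by the number of \emph{winners} it ranks? ILVB is the case in which this number is zero. Finally, our analysis is entirely worst-case. We have not run the chain rule on the Scottish elections studied in \cite{GJM}, and it would be useful to know how often its committee differs from that of STV.

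\end{document}
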